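# Latent Task Structure Discovery in Fully Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the convex multi-task formulation of Jawanpuria & Nath (2012), which lets every subset $v$ of $T$ tasks share a feature space and penalizes it with weight $a^{|v|}$. The known running time is polynomial in the size of an active set of subsets. We show that this set can be exponential in $T$, and that it must be for the weights used in practice. The main contribution is an algorithm that, for every fixed $a\ne1$, attains the optimum within a factor $1+\epsilon$ in time polynomial in the input size and $1/\epsilon$. It needs no assumption on the data and no sparsity of the solution. For $a>1$ it is deterministic and polynomial in $\log(1/\epsilon)$. For $a<1$, where every nonzero solution uses exponentially many groups, it evaluates a fixed-point iteration on the whole lattice by multilevel sampling. The remaining case $a=1$ is NP-hard under randomized reductions.

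## 1. Introduction

Multi-task learning improves generalization by letting related tasks share parameters and features. Which tasks are related is seldom known beforehand, so one would like the learner to consider all groups of tasks.

Widmer et al. (2010) do so in exponential time. Jawanpuria & Nath (2012), henceforth JN, arrange the groups in a lattice and use a graph-based regularizer adapted from hierarchical kernel learning (Bach, 2008; 2009). They derive a partial dual and a sufficient condition for optimality, and obtain an algorithm whose cost is polynomial in the size of its final active set. The later generalization by Jawanpuria et al. (2015) is also an active-set method. To our knowledge, no guarantee polynomial in the number of tasks was available.

The main contribution of this work is such a guarantee for geometric weights $a^{|v|}$. We determine exactly when it is possible: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the formulation has a fully polynomial randomized approximation scheme if and only if $a\neq1$. The case $a>1$ follows from a short exchange argument. Most of the work concerns $a<1$, which favours large groups and where no method that lists the selected groups can be efficient.

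Several ingredients are borrowed. The separation of a few heavy tasks follows the critical-index idea of Servedio (2007). The regularity estimate is a discrete gradient commutation in the spirit of Bakry & Émery (1985), and the convergence proof follows the error-bound pattern of Luo & Tseng (1993). Multilevel sampling (Giles, 2008) has been applied to nested expectations by E et al. (2017) and Beck et al. (2020). The nonlinearities met here are not Lipschitz, and we compensate with hypercontractivity.

Section 2 fixes the notation. Section 3 states the main result and compares it with the active-set guarantee. Section 4 describes the algorithm and Section 5 concludes. The proofs are in the appendix.

## 2. Notations and set-up

There are $T$ binary classification tasks, each with examples $(\mathbf x_{ti},y_{ti})$, $i\le m$. There are $n$ base kernels, with feature maps $\phi=(\phi^1,\dots,\phi^n)$. Each feature space may be replaced by the span of the training features. The Euclidean norm is written $|\cdot|$.

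Fix rational parameters $p,q\in(1,2)$ and $\mu,a>0$, and put
$$p'=\tfrac p{p-1},\qquad r=\tfrac q{q-1},\qquad \bar\mu=\sqrt{1+1/\mu}.$$
The letter $K$ denotes positive constants that depend only on these parameters and may change from line to line.

Every group $w\subseteq\{1,\dots,T\}$ carries vectors $h^j_{0w}$ and $h^j_{tw}$, $t\in w$. They produce the predictors $f^j_t=\sum_{w\ni t}(h^j_{0w}+h^j_{tw})$. Let $x_w$ be the $\ell_p$-norm over $j$ of $(\mu|h^j_{0w}|^2+\sum_{t\in w}|h^j_{tw}|^2)^{1/2}$. The regularizer of JN is
$$\Omega(h)=\omega(x)=\sum_{v}a^{|v|}\Big(\sum_{w\supseteq v}x_w^q\Big)^{1/q},$$
where $v$ ranges over all groups, including the empty one. Their experiments use $a=p=q=1.5$.

Let $\|f\|$ be the least value of $\Omega(h)$ among the $h$ that produce $f$. This is a norm, and after rescaling $C$ the formulation reads
$$\mathrm{OPT}=\min_{f,b}\ \tfrac12\|f\|^2+C\sum_{t,i}\max\big(0,\,1-y_{ti}(\langle f_t,\phi(\mathbf x_{ti})\rangle-b_t)\big).\tag1$$

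For $g=(g^j_t)$ define
$$c_j(w)=\Big(\sum_{t\in w}|g_t^j|^2+\frac1\mu\Big|\sum_{t\in w}g^j_t\Big|^2\Big)^{1/2},\quad c(w)=\|(c_j(w))_j\|_{p'},\quad G_t=\|(|g^j_t|)_j\|_{p'}.$$
For $t\in w$ we have
$$c(w)\ge G_t,\qquad |c(w)-c(w\setminus t)|\le\bar\mu G_t,\tag2$$
and the same holds for $c_j$ with $|g^j_t|$ in place of $G_t$.

By Hölder's inequality, $c(w)$ is the largest value of $\langle f,g\rangle$ over predictors produced by the group $w$ alone with $x_w\le1$. The equality case gives an explicit maximizer $F(w)$, with $|F(w)|\le\bar\mu\sqrt T$. Hence the dual norm is
$$\|g\|_*=\max\Big\{\sum_wc(w)x_w:\ x\ge0,\ \omega(x)\le1\Big\}.\tag3$$
The dual of (1) is
$$\max_{\beta\in Q}\ \mathcal D(\beta)=\mathbf 1^\top\beta-\tfrac12\|g(\beta)\|_*^2,\qquad g(\beta)^j_t=\sum_i\beta_{ti}y_{ti}\phi^j(\mathbf x_{ti}),$$
where $Q=\{\beta:\ 0\le\beta\le C,\ y_t^\top\beta_t=0\ \forall t\}$.

Running times count arithmetic operations, evaluations of powers and random draws. "Polynomial in the input" means polynomial in $T$, $m$, $n$, $|\log C|$ and $\log(1+\max|\phi(\mathbf x_{ti})|)$.

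## 3. A Complexity Dichotomy

This section states the key result. We say that an algorithm *solves (1) to accuracy $\epsilon\in(0,1)$* if it returns $f$, $b$ and a number $\hat P\le(1+\epsilon)\mathrm{OPT}$ such that the objective at $(f,b)$ is at most $\hat P$.

**Theorem 1.**

1. *If $a<1$, a randomized algorithm solves (1) to accuracy $\epsilon$, with probability at least $0.99$, in time polynomial in the input and $1/\epsilon$.*
2. *If $a>1$, a deterministic algorithm does so in time polynomial in the input and $\log(1/\epsilon)$.*
3. *If $a=1$, approximating $\mathrm{OPT}$ within a factor $1+T^{-2}$ is NP-hard under randomized reductions, even with one linear kernel.*

It is natural to ask whether the active-set bound already gives part of this. The sufficiency condition of JN (their Theorem 2) accepts an active set when every minimal group $v$ outside it satisfies
$$\sum_{w\supseteq v}\frac{\sum_jc_j(w)^2}{a^{2|v|}(1+a)^{2(|w|-|v|)}}\le\hat\Theta+2\epsilon .\tag4$$
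Here $g=g(\beta)$ comes from the current dual iterate, and $\hat\Theta=(\sum_w\lambda_wc(w)^r)^{2/r}$ is the current regularization term. The weights are $\lambda_w=(\sum_{v\subseteq w}a^{q|v|}\gamma_v^{1-q})^{1/(1-q)}$, with $\gamma$ in the simplex.

**Theorem 2.** *The following hold for every data set.*

1. *If $a>1$, let $k_0$ be the largest integer $k$ with $a^k\le ak+k^{1/q}$. If $h$ produces $f$ and $\Omega(h)=\|f\|$, then $h$ uses no group with more than $k_0$ tasks.*
2. *If $a<1$, every such $h$ with $f\ne0$ uses at least $2^{T/K}/K$ groups.*
3. *If $a=1.5$, an active set that passes (4) with $0<\epsilon\le\hat\Theta$ contains every nonempty group of at most $0.15T-K$ tasks.*

For $a=q=1.5$ we get $k_0=6$. Thus at the parameters of JN only $O(T^6)$ groups can be selected, yet their test demands exponentially many. For $a<1$ the solution itself is exponentially large, so no better test would help. The predictors nevertheless have polynomial size, and Theorem 1 computes them directly.

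## 4. An Algorithm without Active Sets

An *$\epsilon$-oracle* takes $g$ and returns $f$ with $\|f\|\le1$ and $\langle f,g\rangle\ge(1-\epsilon)\|g\|_*$. A standard use of the ellipsoid method with approximate separation (cf. Carr & Vempala, 2002) shows that such an oracle is enough.

**Lemma 3.** *For $\epsilon\le1/2$, problem (1) can be solved to accuracy $O(\epsilon)$ with a number of operations and $\epsilon$-oracle calls that is polynomial in the input and $\log(1/\epsilon)$.*

For $a>1$, Theorem 2 reduces (3) to polynomial size. From now on let $a<1$ and $g\ne0$. We need i) a form of (3) suited to sampling, ii) a way to deal with influential tasks, and iii) an iteration that converges quickly and is cheap to evaluate.

**A probabilistic form.** Let $s\in(0,1)$ solve $a(1+s^r)^{1/r}=1-s$, and let $\rho=(1+s^r)^{1/r}>1$. Draw a random pair $v\subseteq w$ as follows. Independently for each $t$, the events $t\notin w$, $t\in w\setminus v$ and $t\in v$ have probabilities proportional to
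$$1,\qquad s^r,\qquad(1-s)s^{r-1}.$$
Put $\theta=\Pr(t\in w)$ and $\alpha=\Pr(t\in w\mid t\notin v)$.

Substitute $x_w=\rho^T\Pr(w)Y(w)$ in (3). Since $q(r-1)=r$ and $a\rho=1-s$, the term of $\omega(x)$ indexed by $v$ equals $\Pr(v)\,\mathbb E[Y^q|v]^{1/q}$. Therefore
$$\sum_wc(w)x_w=\rho^T\,\mathbb E[cY],\qquad\omega(x)=\mathbb E\big[\mathbb E[Y^q|v]^{1/q}\big]\ge\mathbb EY .$$
Taking $Y\equiv1$ for the lower bound, (2) gives
$$\theta\max_tG_t\le\rho^{-T}\|g\|_*\le\max_wc(w)\le\bar\mu T\max_tG_t .\tag5$$

By Hölder's inequality, $\omega(x)^q=\inf\mathbb E[Y^qu^{1-q}]$ over functions $u(v)>0$ with $\mathbb Eu=1$. Maximizing over $Y$ first yields
$$J^*:=(\rho^{-T}\|g\|_*)^r=\sup_{\mathbb Eu=1}J(u),\qquad J(u)=\mathbb E[c^rz^{1-r}],\quad z=\mathbb E[u^{1-q}|w].$$
The numbers $\Pr(v)u(v)$ are the simplex variables $\gamma_v$ of JN. The function $J$ is concave and homogeneous of degree one, because $z^{1-r}$ is a power mean of $u$ with exponent $1-q$. Each $u$ of mean one yields a predictor:
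$$Y=\frac{(c/z)^{r-1}}{J(u)^{1/q}},\qquad f=\rho^T\mathbb E[YF],\qquad\mathbb EY\le1,\quad\|f\|\le1,\quad\langle f,g\rangle=\rho^TJ(u)^{1/r}.\tag6$$

**Heavy tasks.** For a set $R$ of tasks, put $\sigma_j=(\sum_{t\in R}|g^j_t|^2)^{1/2}$ and $\sigma=\|(\sigma_j)_j\|_{p'}$. Let $\eta\in(0,1)$ be a small constant, fixed in Lemma 4. Start with all tasks in $R$, and remove a task as long as one has $G_t>\eta\sigma$.

Since $p'\ge2$, each removal multiplies $\sigma^{p'}$ by at most $1-\eta^{p'}$. Initially $\sigma\le T\max_tG_t$. If the process has not stopped after $K\log(2T/\epsilon)$ removals, we set $g_t=0$ for all $t\in R$. By (5), this changes $g$ by at most $\epsilon\|g\|_*$ in dual norm. In either case,
$$G_t\le\eta\sigma\qquad\text{for all }t\in R.\tag7$$

Call $A=w\setminus R$ and $B=v\setminus R$ the *labels*. Each takes $N\le(2T/\epsilon)^K$ values. From here on $w$ and $v$ denote only the parts inside $R$, which are independent of the labels. Let $\pi$ be the law of $(A,B)$, and let $\bar c_A$ be within a factor two of $\mathbb E[c|A]$.

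For a positive probability vector $\xi\in\mathbb R^N$, let $H(\xi)$ be the supremum of $J(u)$ subject to $\mathbb E[u|B]=\zeta_B:=\xi_B/\pi(B)$. Then $H$ is concave and $\sup H=J^*$. To evaluate it, set
$$M_A=\mathbb E_\pi[\zeta_B^{1-q}|A]^{1-r},\qquad\Lambda=(c/\bar c_A)^r,\qquad\tilde\pi(A,B)=Z^{-1}\pi(A,B)\,\bar c_A^{\,r}M_A^q\,\zeta_B^{1-q},$$
where $Z$ is the normalizing constant. Substitution gives $J(\zeta_Bu)=Z\tilde J(u)$, where
$$\tilde J(u)=\mathbb E\big[\Lambda\,\mathbb E[u^{1-q}|A,w]^{1-r}\big]$$
and the labels now have law $\tilde\pi$. The constraints become $\mathbb E[u|B]=1$. All differences of scale have been absorbed into $\tilde\pi$, and the estimates below hold for any law of the labels.

If $\sigma=0$, we take $\bar c_A=c(A)$. Then $\Lambda\equiv1$ on the support of $\tilde\pi$, the function $u\equiv1$ is optimal, and Lemmas 4 and 5 are trivial.

**The iteration.** Starting from $u_0\equiv1$, let
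$$z_k=\mathbb E[u_k^{1-q}|A,w],\quad U_k=\mathbb E[\Lambda z_k^{-r}|B,v],\quad S_k=\mathbb E[U_k^{1/q}|B],\quad u_{k+1}=U_k^{1/q}/S_k.\tag8$$

A function $X$ has *bounded moments* if, for every $\tau>0$, the expectation of $|X|^\tau$ given the labels is bounded in terms of $\tau$ and the fixed parameters alone. A positive $X$ is *tame* if both $X$ and $1/X$ have bounded moments.

**Lemma 4.** *For a suitable constant $\eta$, iteration (8) has a fixed point $(u_*,z_*,U_*,S_*)$, and $u_*$ maximizes $\tilde J$ subject to $\mathbb E[u|B]=1$. These four functions and all the iterates are tame, uniformly in $k$. The function $\Lambda$ has bounded moments.*

**Lemma 5.** *Both $\tilde J(u_*)-\tilde J(u_k)$ and $\mathbb E|S_k^q-S_*^q|$ are at most $K2^{-k/K}$.*

**Lemma 6.** *Let $\Psi(A,w)$ have bounded moments, and let $0<\delta\le1$. For any label, $S_k(B)$ and $\mathbb E[\Psi z_k^{1-r}|A]$ can be estimated with root mean square error $\delta$ in $K^{k+1}\delta^{-3}$ steps. A step is an arithmetic operation, a conditional draw, or an evaluation of $\Lambda$ or $\Psi$.*

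So $k=O(\log(1/\delta))$ iterations suffice for accuracy $\delta$, and each multiplies the cost by only a constant. The total is polynomial in $1/\delta$. Moreover,
$$\big(Z\,\tilde\pi(B)\,S_*(B)^q/\xi_B\big)_B\tag9$$
is a supergradient of $H$ at $\xi$. Algorithm 1 summarizes the resulting oracle.

> **Algorithm 1: the oracle for $a<1$**
>
> **Input:** $g$ and a tolerance $\epsilon$. **Output:** a predictor $f$.
>
> 1. Remove the heavy tasks and estimate the numbers $\bar c_A$.
> 2. Maximize $H$ over probability vectors $\xi\ge\epsilon/N$ by projected supergradient ascent, estimating (9) through Lemmas 5 and 6.
> 3. At the averaged iterate $\xi$, estimate the predictor (6) for $u=\zeta_Bu_k$.
> 4. Return this estimate divided by $1+\epsilon$.

## 5. Conclusions

With geometric weights, the search over all groups of tasks can be carried out in fully polynomial time except at $a=1$, where it is NP-hard. The result concerns worst-case complexity. The degree of the polynomial depends on the fixed parameters and may be large, and we report no experiments. For $a<1$ the algorithm returns the predictors and not the list of groups, which is exponentially long.

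## Appendix

### A. Proof of Theorem 2

*Part 1.* Let $w$ be a largest group used by $h$, and suppose $k=|w|>k_0$. Deleting its vectors lowers $\Omega$ by at least $a^kx_w$, through the term $v=w$. For each $t\in w$, add $h^j_{0w}$ and $h^j_{tw}$ to the corresponding vectors of the group $\{t\}$. This restores $f$, and by the triangle inequality it raises $\Omega$ by at most $(k^{1/q}+ak)x_w$. The net change is negative, a contradiction.

*Part 2.* Suppose $h$ uses $N_0$ groups. Choose $g\ne0$ with $\langle f,g\rangle=\|f\|\|g\|_*$. Since $\|x\|_q\le\omega(x)=\|f\|$,
$$\|f\|\|g\|_*\le\sum_wc(w)x_w\le N_0^{1/r}\|f\|\max_wc(w).$$
By (5), $N_0\ge(\theta\rho^T/(\bar\mu T))^r$.

*Part 3.* Let $G=\max_tG_t$. From $\lambda_w\le\gamma_wa^{-r|w|}$ and $k\le1.5^k$ we get
$$0<\hat\Theta\le\max_w\big(c(w)/a^{|w|}\big)^2\le\bar\mu^2G^2 .$$
The coefficients on the left of (4) sum to $2.25^{-|v|}1.16^{T-|v|}$. The groups containing any given task carry at least a fraction $1/7.25$ of this sum. Also $\sum_jc_j(w)^2\ge c(w)^2\ge G_t^2$ for $t\in w$. Hence (4) forces $2.61^{|v|}\ge1.16^T/(22\bar\mu^2)$. Finally, $\ln1.16/\ln2.61>0.15$, and every group outside the active set contains a minimal one. ∎

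### B. Proof of Lemma 3 and of Theorem 1(2)

A task whose examples all have the same class forces $\beta_t=0$. If all tasks are of this kind, then $f=0$ with suitable biases has objective zero. Otherwise, within its affine hull, $Q$ contains a ball of radius $C/(2m)$ and has diameter at most $C\sqrt{mT}$. We have $\|g\|_*\le2^T\max_wc(w)$. A dual point supported on two opposite examples of one task therefore shows $\mathrm{OPT}\ge2^{-\mathrm{poly}}$.

Run the ellipsoid method in the affine hull of $Q$. At an infeasible centre, cut with a violated constraint. At a feasible centre $\beta^i$, obtain $f^i$ from the oracle for $g(\beta^i)$, and cut with the gradient of the concave function
$$\mathcal D_i(\beta)=\mathbf1^\top\beta-\tfrac12\langle f^i,g(\beta)\rangle^2 .$$
Since $(1-\epsilon)^2\beta^i\in Q$,
$$\mathcal D_i(\beta^i)\le(1-\epsilon)^{-2}\mathcal D\big((1-\epsilon)^2\beta^i\big)\le(1-\epsilon)^{-2}\mathrm{OPT}.$$

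After $\mathrm{poly}\cdot\log(1/\delta)$ steps the ellipsoid has smaller volume than $\delta Q$. So for every $\beta\in Q$, some point of $(1-\delta)\beta+\delta Q$ has been removed by a gradient cut $i$. Concavity then gives $\mathcal D_i(\beta)\le\mathcal D_i(\beta^i)+\delta2^{\mathrm{poly}}$. If a gradient vanishes along $Q$, this holds at once and we stop. A choice $\delta=\epsilon2^{-\mathrm{poly}}$ yields
$$\max_Q\min_i\mathcal D_i\le(1+O(\epsilon))\mathrm{OPT}.$$

The left side is the dual of (1) with $f=\sum_i\nu_if^i$ and with $\|f\|$ replaced by its upper bound $\|\nu\|_1$. That problem is a convex quadratic program of polynomial size. Solving it proves Lemma 3.

Now let $a>1$. By Theorem 2(1), the maximum in (3) may be restricted to groups of size at most $k_0$. The restricted program has polynomially many variables and nonzero terms. Its feasible set lies in the unit cube and contains a cube of inverse polynomial side. The ellipsoid method finds a feasible $(1-\epsilon)$-optimal $x$ in time polynomial in the input and $\log(1/\epsilon)$. The oracle returns $\sum_wx_wF(w)$. ∎

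### C. Proof of Lemma 4

We assume $\sigma>0$ and suppress the labels where possible. Write $x\oplus t$ for the set $x$ with the membership of $t\in R$ flipped. Put $D_tX(x)=X(x\cup t)-X(x\setminus t)$, and for $X>0$ put
$$\partial_tX=\frac{|D_tX|}X,\qquad[X]_\infty=\max_{x,t}\partial_tX(x),\qquad[X]_2=\max_x\Big(\sum_t\partial_tX(x)^2\Big)^{1/2}.$$
The maxima also run over the labels.

We use Theorem 6.7 of Boucheron et al. (2013). If a function $\varphi$ of independent bits satisfies $\sum_t(\varphi(x)-\varphi(x\oplus t))_+^2\le L^2$ everywhere, then
$$\Pr(\varphi>\mathbb E\varphi+y)\le e^{-y^2/(2L^2)}\qquad(y>0).\tag{10}$$
If $[X]_2\le K$, ratios of neighbouring values are at most $1+K$, so $|D_t\log X|\le(1+K)\partial_tX$. Applying (10) to $\pm\log X$ gives a criterion:

(∗) *If $[X]_2\le K$ and the mean of $X$ lies in $[1/K,K]$ for each label, then $X$ is tame.*

By the inequalities of Hölder and Jensen, products, fixed powers, maxima, minima and conditional expectations of tame functions are tame.

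**Step 1: properties of $\Lambda$.** When $\sigma_j>0$ we have $c_j\ge\sum_{t\in w}|g^j_t|^2/\sigma_j$. So under any law in which each $t\in R$ lies in $w$ with probability at least $\alpha_0$, Jensen's inequality gives
$$\mathbb Ec\ge\alpha_0\sigma.\tag{11}$$

At a given $w$, write $c=\sum_jo_jc_j$ with $o\ge0$ and $\|o\|_p=1$. Then $(c(w)-c(w\oplus t))_+\le\bar\mu\sum_jo_j|g^j_t|$, and the $\ell_2$-norm over $t$ of the right side is at most $\bar\mu\sigma$. By (10) and (11), $\Lambda$ has bounded moments. In particular $\bar c_A$ can be found by sampling. Also $\mathbb E[\Lambda|A]\ge2^{-r}$.

For $t\in w$, (2) gives $c(w\setminus t)\le(1+\bar\mu)c(w)$, and likewise for $c_j$. Hence $|D_tc^{p'}|\le K\sum_jc_j^{p'-1}|g^j_t|$. Since $\sum_{t\in w}|g^j_t|^2\le c_j^2$, the $\ell_2$-norm of this over $t\in w$ is at most $Kc^{p'}$. We have $|y^r-1|\le K|y^{p'}-1|$ on $[0,1+\bar\mu]$, which gives the first inequality below. The second follows from (2) and (7):
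$$\Big(\sum_{t\in w}(D_t\Lambda)^2\Big)^{1/2}\le K\Lambda,\qquad|D_tc^r|\le K\eta\sigma c^{r-1}\quad(t\in w).\tag{12}$$

**Step 2: one averaging step.** Independence of the coordinates gives
$$D_t\mathbb E[X|B,v]=(1-\alpha)\mathbb E[D_tX|B,v],\qquad D_t\mathbb E[X|A,w]=(1-s)\mathbb E[D_tX|A,w].$$
So conditional expectation increases neither $[\cdot]_\infty$ nor $[\cdot]_2$.

Let $X(A,w)>0$ satisfy $[X]_\infty\le1/2$, and let $U=\mathbb E[\Lambda X|B,v]$, which is positive. We claim that
$$[U]_\infty\le(1-\alpha)[X]_\infty+K\eta,\qquad[U]_2\le(1-\alpha)[X]_2+K,\tag{13}$$
with $K$ independent of $\eta$.

Let $\mathbb E'$ refer to the law of $(A,w)$ given $(B,v)$, reweighted by $X$. Under this law, $t\in w$ has probability at least $\alpha/2$ given $A$ and all other coordinates. We have $|D_t(\Lambda X)|\le\Lambda X\partial_tX+2X|D_t\Lambda|$, and $D_t\Lambda$ does not depend on whether $t\in w$. Therefore
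$$\partial_tU\le(1-\alpha)\frac{\mathbb E'[\Lambda\,\partial_tX]}{\mathbb E'\Lambda}+\frac4\alpha\,\frac{\mathbb E'[1_{t\in w}|D_t\Lambda|]}{\mathbb E'\Lambda}.$$
Minkowski's inequality and the first part of (12) give the bound on $[U]_2$. By (11),
$$\tfrac\alpha2\sigma\,\mathbb E'[c^{r-1}|A]\le\mathbb E'[c|A]\,\mathbb E'[c^{r-1}|A]\le\mathbb E'[c^r|A].$$
With the second part of (12), this gives the bound on $[U]_\infty$.

**Step 3: an invariant set.** Let $\mathcal U$ consist of the $u>0$ with $\mathbb E[u|B]=1$, $[u]_\infty\le\Delta$ and $[u]_2\le K_1$. For a fixed exponent $\tau$ and $\partial_tX\le1/2$, we have $\partial_t(X^\tau)\le|\tau|(1+K\partial_tX)\partial_tX$.

The three exponents in (8) are $1-q$, $-r$ and $1/q$, and their product is one. So for small $\Delta$ and $\eta\le\Delta$, the image $u'$ of $u\in\mathcal U$ satisfies
$$[u']_\infty\le(1-\alpha)(1+K\Delta)\Delta+K\eta,\qquad[u']_2\le(1-\alpha)(1+K\Delta)K_1+K .$$
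Choose $\Delta$ so that $(1-\alpha)(1+K\Delta)\le1-\alpha/2$. Then take $\eta$ small and $K_1$ large. The iteration now maps $\mathcal U$ continuously into itself.

The set $\mathcal U$ is compact and convex and contains $u_0$. Brouwer's theorem gives a fixed point $u_*\in\mathcal U$. The $L^2$-gradient of $\tilde J$ at $u$ is $Uu^{-q}$, with $U$ computed from $u$ as in (8). At $u_*$ it equals $S_*^q$, a function of $B$ alone. Concavity and homogeneity give
$$\tilde J(u)\le\mathbb E[S_*^qu]\quad\text{for all }u>0,\qquad\tilde J(u_*)=\mathbb E[S_*^q].\tag{14}$$
Thus $u_*$ is a maximizer.

By (∗), every $u\in\mathcal U$ is tame, and so is its $z$. The Cauchy–Schwarz inequality and Step 1 place $\mathbb E[U|B]=\mathbb E[\Lambda z^{-r}|B]$ in $[1/K,K]$. So $U$ is tame by (13) and (∗), and hence $S$ is tame. ∎

### D. Proof of Lemma 5

We need two facts about the pair $(v,w)$.

The first is due to Ahlswede & Gács (1976). If a pair of finite random variables has a connected bipartite support graph, then for some $\tau<2$ conditional expectation is a contraction from $L^\tau$ to $L^2$. The same $\tau$ works for any number of independent copies. Our pair qualifies. Applying the result to a power of $|X|$ slightly above one and using Jensen's inequality, we find a constant $\kappa\in(0,1]$ with
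$$\|\mathbb E[X|v]\|_{2+\kappa}\le\|X\|_{2-\kappa}\tag{15}$$
for all $X(w)$, and likewise with $v$ and $w$ exchanged.

For the second fact, let $v'$ be a conditionally independent copy of $v$ given $w$. For fixed $\tau\in(1,2)$,
$$\|X-\mathbb EX\|_\tau\le K\|X(v)-X(v')\|_\tau.\tag{16}$$
Indeed, let $\mathsf PX=\mathbb E[X(v')|v]$, and let $\varrho<1$ be the correlation of $1_{t\in v}$ and $1_{t\in w}$. The operator $\mathsf P^l-\mathbb E$ has norm at most $\varrho^{2l}$ on $L^2$ and at most $2$ on $L^1$. By interpolation its norm on $L^\tau$ is at most $1/2$ for some constant $l$. Hence $\|X-\mathbb EX\|_\tau\le2l\|X-\mathsf PX\|_\tau$, which implies (16).

Set $\tau_1=2-\kappa/4$ and $\tau_2=2+\kappa/2$, so that $1/\tau_1+1/\tau_2<1$. Let $\mathcal N_\tau(X)$ be the root mean square, over the label, of the $L^\tau$-norm of $X$ given the label. Put
$$\Gamma_k=\tilde J(u_*)-\tilde J(u_k),\qquad\ell_k=\log\frac{u_{k+1}}{u_k},\qquad\chi_k=\log\frac{u_k}{u_*}.$$
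The letter $W$ stands for a tame function that may change at each occurrence. The function
$$\psi(y)=e^y-1+\frac{e^{(1-q)y}-1}{q-1}$$
has $\psi(0)=\psi'(0)=0$ and $\psi''\ge q-1$, so $\psi(y)\ge(q-1)y^2/2$.

**Step 1: progress.** By convexity of $z\mapsto z^{1-r}$,
$$\Gamma_k-\Gamma_{k+1}\ge(r-1)\mathbb E\big[U_k(u_k^{1-q}-u_{k+1}^{1-q})\big]=\mathbb E\big[S_k^qu_{k+1}\psi(-\ell_k)\big].$$
The equality uses $U_k=S_k^qu_{k+1}^q$ and $\mathbb E[u_k-u_{k+1}|B]=0$. Hölder's inequality removes the tame weight:
$$\Gamma_k-\Gamma_{k+1}\ge\mathcal N_{\tau_1}(\ell_k)^2/K.\tag{17}$$

**Step 2: the gap controls the error.** Let $\varpi(A,w)=(1-r)\log(z_k/z_*)$. Given $(A,w)$, both $u_*^{1-q}/z_*$ and its product with $e^{(1-q)(\chi_k-\varpi)}$ have mean one. By (14),
$$\mathbb E\big[\Lambda z_k^{1-r}u_*^{1-q}z_*^{-1}e^{\chi_k-\varpi}\big]=\mathbb E[S_*^qu_k]=\tilde J(u_*).$$
Together these give
$$\Gamma_k=\mathbb E\big[\Lambda z_k^{1-r}u_*^{1-q}z_*^{-1}\,\psi(\chi_k-\varpi)\big]\ge\mathbb E[\Lambda W(\chi_k-\varpi)^2].$$

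Condition on $(A,B)$, and let $\Gamma_{AB}$ be the conditional value of the last expectation. Fix $\tau\in(\tau_1,2)$. Hölder's inequality gives $\mathbb E[\Lambda|\chi_k-\varpi|^\tau]\le K\Gamma_{AB}^{\tau/2}$. By the triangle inequality,
$$\mathbb E\big[\bar\Lambda\,|\chi_k(v)-\chi_k(v')|^\tau\big]\le K\Gamma_{AB}^{\tau/2},\qquad\bar\Lambda=\mathbb E[\Lambda|A,v,v'].$$

Although $\Lambda$ may vanish, $\bar\Lambda$ is tame. To see this, note that given $v$ and $v'$, the set $w$ arises from $v\cup v'$ by adding each other task independently with a constant probability $\alpha'\in(0,1)$. The proof of (13), with $A$ fixed, $X\equiv1$ and $\alpha'$ in place of $\alpha$, bounds $[\bar\Lambda]_2$ as a function of $v\cup v'$. This set has a product law, so (∗) applies.

Hölder's inequality and (16) now give $\|\chi_k-\mathbb E\chi_k\|_{\tau_1}^2\le K\Gamma_{AB}$. Next, $0=\mathbb E[u_k-u_*]=\mathbb E[W\chi_k]$, where $W$ is the logarithmic mean of $u_k$ and $u_*$. Hence $|\mathbb E\chi_k|\le K\|\chi_k-\mathbb E\chi_k\|_{\tau_1}$. Averaging over the labels,
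$$\mathcal N_{\tau_1}(\chi_k)^2\le K\Gamma_k.\tag{18}$$

**Step 3: smoothing.** By the mean value theorem,
$$\begin{aligned}|\log(z_k/z_*)|&\le W\,\mathbb E\big[W|\chi_k|\,\big|\,A,w\big],\\ |\log(U_k/U_*)|&\le W\,\mathbb E\big[\Lambda W|\log(z_k/z_*)|\,\big|\,B,v\big],\\ |\log(S_k/S_*)|&\le K\,\mathbb E\big[W|\log(U_k/U_*)|\,\big|\,B\big].\end{aligned}$$
Each weight costs an arbitrarily small loss in the exponent, by Hölder's inequality. The first conditional expectation raises the exponent from $2-\kappa$ to $2+\kappa$, by (15). Averaging over labels does not increase $\mathcal N$, by the inequalities of Minkowski and Jensen. Thus
$$\mathcal N_{\tau_2}(\chi_{k+1})+\mathcal N_{\tau_2}(\log(S_k/S_*))\le K\mathcal N_{\tau_1}(\chi_k)\le K\sqrt{\Gamma_k}.\tag{19}$$

**Step 4: conclusion.** The gradient of $\tilde J$ at $u_k$ is $S_k^qe^{q\ell_k}$. By concavity,
$$\Gamma_k\le\mathbb E\big[S_k^q(e^{q\ell_k}-1)(u_*-u_k)\big]\le\mathbb E\big[W|\ell_k||\chi_k|\big]\le K\mathcal N_{\tau_1}(\ell_k)\,\mathcal N_{\tau_2}(\chi_k).$$
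By (17) the sequence $\Gamma_k$ is nonincreasing. Combining (17) and (19),
$$\Gamma_{k+1}^2\le\Gamma_k^2\le K(\Gamma_{k-1}-\Gamma_{k+1})\Gamma_{k-1}.$$
Hence $\Gamma_{k+1}\le(1-1/K)\Gamma_{k-1}$. Since $\Gamma_0\le K$, the first claim follows. The second follows from (19), because $S_k$ and $S_*$ lie in $[1/K,K]$. ∎

### E. Proof of Lemma 6

Here $\|\cdot\|_\tau$ is the maximum over labels of the $L^\tau$-norm, taken over both the set argument and any internal randomness. For $\mathcal C\ge1$, call $X$ *$(\tau,\mathcal C)$-computable* if, for every $\delta\in(0,1]$, a randomized procedure takes an argument and returns $\hat X$ in at most $\mathcal C\delta^{-3}$ steps, with $\|\hat X-X\|_\tau\le\delta$.

**Claim 1.** *Let $X_1,X_2$ be tame and $(4+2\kappa,\mathcal C)$-computable. Let $e_1,e_2$ be fixed, and let $\Psi$ have bounded moments and be evaluable in one step. Then $Y=\Psi X_1^{e_1}X_2^{e_2}$ is $(4,K\mathcal C)$-computable.*

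Compute each $\hat X_i$ to accuracy $\delta$, clip it to $[\delta^\iota,\delta^{-\iota}]$ for a small constant $\iota>0$, and substitute. Call the outcome good if, for both $i$, the value $X_i$ lies in this interval and $|\hat X_i-X_i|\le X_i/2$.

On the good event, $|\hat Y-Y|\le K|Y|\sum_i|\hat X_i-X_i|/X_i$. By Hölder's inequality this has $L^4$-norm at most $K\delta$.

Hölder's inequality also gives $\|(\hat X_i-X_i)/X_i\|_{4+\kappa}\le K\delta$. By Markov's inequality and tameness, the bad event has probability at most $K\delta^{4+\kappa}$. On it, $|\hat Y-Y|\le|\Psi|\delta^{-\iota(|e_1|+|e_2|)}+|Y|$. Its contribution to the $L^4$-norm is thus at most
$$K\delta^{(4+\kappa)/(4+\kappa/2)-\iota(|e_1|+|e_2|)},$$
which is at most $K\delta$ for small $\iota$. Replacing $\delta$ by $\delta/K$ proves the claim.

**Claim 2.** *Let $Y$ be $(4,\mathcal C)$-computable with $\|Y\|_4\le K$. Let $\mathsf E$ be the conditional expectation from functions of $(A,w)$ to functions of $(B,v)$, or the reverse, or the expectation given the label of $Y$. Then $\mathsf EY$ is $(4+2\kappa,K\mathcal C)$-computable.*

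Let $\hat Y_l$ have accuracy $2^{-l}$, and put $\hat Y_{-1}=0$. Let $V_l=\hat Y_l-\hat Y_{l-1}$, with both terms evaluated at the same argument. Then $\|V_l\|_4\le K2^{-l}$.

For $0\le l\le L$, average $N_l=\lceil2^{5(L-l)/2}\rceil$ independent copies of $V_l$, with arguments drawn from the conditional law. Add these averages. Given the input, the root mean square error is at most
$$\mathcal E=(\mathsf E|\hat Y_L-Y|^2)^{1/2}+\sum_lN_l^{-1/2}(\mathsf EV_l^2)^{1/2},$$
where $\mathsf E$ also averages over internal randomness.

By (15), $\|(\mathsf EV^2)^{1/2}\|_{4+2\kappa}\le\|V\|_4$ for any $V$. This is immediate when we condition only on a label. So
$$\|\mathcal E\|_{4+2\kappa}\le K2^{-L}\sum_l2^{-(L-l)/4}\le K2^{-L}.$$

Return the median of seven independent such estimates. Given the input, its error exceeds $y\mathcal E$ with probability at most $35y^{-8}$. Since $4+2\kappa<8$, the error has $L^{4+2\kappa}$-norm at most $K2^{-L}$. The cost is at most $K\mathcal C\sum_lN_l2^{3l}\le K\mathcal C2^{3L}$. This proves the claim.

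Now $z_0=1$, and (8) can be written as
$$U_k=\mathbb E[\Lambda z_k^{-r}|B,v],\qquad S_k=\mathbb E[U_k^{1/q}|B],\qquad z_{k+1}=\mathbb E[U_k^{-1/r}S_k^{q-1}|A,w].$$
Each formula is an application of Claim 1 followed by Claim 2. By Lemma 4 the constants do not depend on $k$. So $z_k$, $U_k$ and $S_k$ are $(4+2\kappa,K^{k+1})$-computable. One more application handles $\mathbb E[\Psi z_k^{1-r}|A]$. ∎

### F. Proof of Theorem 1(1)

By Lemma 3, it suffices to show that Algorithm 1 is an $O(\epsilon)$-oracle running in polynomial time. The whole computation makes polynomially many estimates. By repeating each and taking medians, we may assume that all are accurate, with probability at least $0.99$.

By (14), the linear function with coefficients (9) dominates $H$ and agrees with it at $\xi$. So (9) is a supergradient. Tameness gives $H(\xi)/K\le Z\le KH(\xi)\le KJ^*$.

On the set $\xi\ge\epsilon/N$, the supergradient has $\ell_1$-norm at most $NJ^*/\epsilon$. Lemmas 5 and 6 with $k=O(\log(N/\epsilon))$ estimate it within $\epsilon J^*$ in $\ell_1$, in polynomial time. Since $H$ is concave and nonnegative, its maximum on this set is at least $(1-\epsilon)J^*$, and its value at the uniform vector is at least $J^*/N$. The latter fact determines $J^*$ within a polynomial factor, which is enough to choose a step size.

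Projected supergradient ascent with these errors therefore finds, in polynomially many steps, a vector $\xi$ with $H(\xi)\ge(1-O(\epsilon))J^*$. By Lemma 5, $u=\zeta_Bu_k$ satisfies $J(u)\ge(1-O(\epsilon))J^*$.

It remains to compute the predictor (6). We have
$$J(u)=Z\sum_A\tilde\pi(A)\,\mathbb E[\Lambda z_k^{1-r}|A],\qquad\rho^{-T}f=\sum_A\frac{\pi(A)\bar c_A^{\,r-1}M_A}{J(u)^{1/q}}\,\mathbb E[\Lambda^{1/q}z_k^{1-r}F|A].$$
Both $\mathbb E[\Lambda z_k^{1-r}|A]$ and $\mathbb E[\Lambda^{1/q}z_k^{1-r}|A]$ are at least $1/K$. Since $\mathbb EY\le1$, the coefficients in the second sum total at most $K$. Apply Lemma 6 to $\Lambda$ and to the coordinates of $\Lambda^{1/q}F/(\bar\mu\sqrt T)$. This gives $J(u)$ to any inverse polynomial relative accuracy, and $\rho^{-T}f$ to any inverse polynomial Euclidean accuracy.

Dualizing the first inequality of (5) gives $\|f'\|\le\theta^{-1}\sqrt{nT}\,|\rho^{-T}f'|$ for every $f'$. So we obtain $\hat f$ with $\|\hat f-f\|\le\epsilon$. Then $\hat f/(1+\epsilon)$ has norm at most one, and its inner product with $g$ is at least $(1-O(\epsilon))\|g\|_*$. Setting small tasks to zero before (7) costs only another $O(\epsilon)$. ∎

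### G. Proof of Theorem 1(3)

Let $a=1$ and $n=1$. Notation introduced here is local to this section. We first relate the dual norm to a one-sided $2\to r$ operator norm. Such norms are a known source of hardness (Barak et al., 2012).

**Lemma 7.** *Let $|g_t|\le1$ for all $t$. Put $L=\max_{|\varphi|=1}(\sum_t\langle\varphi,g_t\rangle_+^r)^{1/r}$ and $R=T^{1/r}/L\ge1$. If $0<\delta\le1/10$ and $L\ge KR^2/\delta^3$ for a large enough $K$, then*
$$\sqrt\mu\,\|g\|_*=(1+O(\delta))\,e^{-1/q}L.$$

*Proof.* Write $g_w=\sum_{t\in w}g_t$. Then $|g_w|\le\sqrt\mu\,c(w)\le|g_w|+\sqrt{\mu|w|}$.

For the lower bound, take an optimal $\varphi$. Put $z_t=(\langle\varphi,g_t\rangle_+/L)^{r-1}\le1/L$ and $x_w=\prod_{t\in w}z_t$. Then $\sum_tz_t^q=1$ and $\sum_tz_t\langle\varphi,g_t\rangle=L$. The bound follows from
$$\sum_wx_w\langle\varphi,g_w\rangle\ge\frac L{1+1/L}\prod_t(1+z_t),\qquad\omega(x)=\prod_t\big(z_t+(1+z_t^q)^{1/q}\big)\le e^{1/q}\prod_t(1+z_t).$$

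For the upper bound, let numbers $o_{vt}\ge0$ satisfy $\sum_to_{vt}^r\le1$ for each $v$. Put $\mathcal A_w=\sum_{v\subseteq w}\prod_{t\in w\setminus v}o_{vt}$. Since $\prod_t(1+o_{vt}^r)\le e$, Hölder's inequality for each $v$ gives
$$\sum_w\mathcal A_wx_w\le e^{1/r}\omega(x).$$
Let $\mathcal A$ come from $o_{vt}=\langle\varphi_v,g_t\rangle_+/L$, where $\varphi_v=g_v/|g_v|$, or $\varphi_v=0$ if $g_v=0$. Let $\mathcal A'_w=(1+T^{-1/r})^{|w|}$ come from $o_{vt}=T^{-1/r}$. Both are at least one. It suffices to prove that
$$\sqrt\mu\,c(w)\le(1+O(\delta))\frac Le\mathcal A_w+\delta L\mathcal A'_w.$$

Put $K_2=4\sqrt{1+\mu}$. If $|w|\ge K_2R^2L/\delta$, then
$$\delta L\mathcal A'_w\ge\frac{\delta|w|^2}{4R^2L}\ge\sqrt{1+\mu}\,|w|\ge\sqrt\mu\,c(w).$$
Otherwise $\sqrt{\mu|w|}\le\delta L$. It then remains to show $\mathcal A_w\ge(1-O(\delta))ey$, where $y=|g_w|/L$. This is trivial if $y\le1/e$.

Suppose $y>1/e$, and let $k=\lceil1/\delta\rceil$. For $v\subseteq w$ with $|w\setminus v|\le k$, we have $|\varphi_v-\varphi_w|\le2k/|g_w|\le6k/L$. Hence
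$$o_{vt}\ge d_t:=(\langle\varphi_w,g_t\rangle-6k/L)_+/L.$$
Here $d_t\le1/L$, and $\sum_{t\in w}d_t\ge y-6k|w|/L^2\ge y-\delta+k/L$. Choosing distinct indices one at a time shows that, for $i\le k$, the $i$th elementary symmetric function of $(d_t)_{t\in w}$ is at least $(y-\delta)^i/i!$.

So $\mathcal A_w\ge E_k(y-\delta)$, where $E_k(x)=\sum_{i\le k}x^i/i!$. The tangent at $1$ gives $E_k(x)\ge E_{k-1}(1)x\ge(e-2\delta)x$ for $x\ge0$. This completes the proof. ∎

**From OPT to the dual norm.** Give task $t$ the two examples $(g_t,1)$ and $(-g_t,-1)$, with the linear kernel and $C=1/(2\bar\mu^2T)$. The best bias is zero, and task $t$ then has loss $2(1-\langle f_t,g_t\rangle)_+$.

Drop the positive parts. The minimum becomes $2CT-2C^2\|g\|_*^2$, attained at some $f$ with $\|f\|=2C\|g\|_*$. Since $\omega(x)\ge\sum_wx_w$, the dual norm is at most $\max_wc(w)$. It is therefore at most $\bar\mu T$ for $g$, and at most $\bar\mu$ for a single block $g_t$. Thus $\langle f_t,g_t\rangle\le\bar\mu\|f\|\le1$, and dropping the positive parts changed nothing:
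$$\mathrm{OPT}=2CT-2C^2\|g\|_*^2 .$$
An approximation within a factor $1+T^{-2}$ gives $\|g\|_*^2$ up to an additive constant.

**From cliques to $L$.** Take a graph with $k$ vertices, at least one edge, and clique number $k^*$. Following Nesterov (2003), consider the multilinear cubic $P=\sum_{ij\text{ an edge}}x_ix_jy_{ij}$ in $d\le k^2$ variables. Motzkin & Straus (1965) proved that the maximum of $\sum_{ij\text{ an edge}}\pi_i\pi_j$ over probability vectors $\pi$ is $(1-1/k^*)/2$. By the Cauchy–Schwarz inequality in $y$, the maximum of $P$ on the unit sphere is
$$P^*=\frac2{3\sqrt3}\sqrt{\frac{1-1/k^*}2}<1.$$
The possible values of $P^*$ are $\Omega(k^{-2})$ apart.

Draw $g_1,\dots,g_T$ independently from the unit sphere, with density $1+P$ relative to the uniform law. Let $\Xi$ be a standard Gaussian vector, $\varphi$ a unit vector, and $X=\langle\varphi,\Xi\rangle$. Multilinearity gives $\mathbb E[P(\Xi)|X]=P(\varphi)(X^3-3X)$. By homogeneity,
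$$\mathbb E\langle\varphi,g_t\rangle_+^r=I_0+I_1P(\varphi),\qquad I_0=\frac{\mathbb EX_+^r}{\mathbb E|\Xi|^r},\quad I_1=\frac{(r-1)\,\mathbb EX_+^{r+1}}{\mathbb E|\Xi|^{r+3}}.$$
Both constants are explicit, bounded, and at least $1/\mathrm{poly}(d)$. The function $x_+^r$ is $r$-Lipschitz on $[-1,1]$. Symmetrization, the contraction principle and Markov's inequality give, with probability at least $0.99$,
$$L^r/T=I_0+I_1P^*+O(T^{-1/2}).$$
This remains true after rounding each $g_t$, within $1/T$, to a rational vector in the unit ball.

Take $T$ to be a sufficiently large polynomial in $d$. Then $R\le\mathrm{poly}(d)$, and Lemma 7 applies with any prescribed $\delta=1/\mathrm{poly}(d)$. The approximation of OPT determines $L^r/T$ to that order of accuracy. It therefore determines $P^*$ within $o(k^{-2})$, and hence the clique number $k^*$. ∎
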